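\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Safe Interruptibility without Disobedience\\ for Decentralized Multi-Agent Reinforcement Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning agent is \emph{safely interruptible} if a human can take over its actions without altering what it learns. The guarantees of Orseau and Armstrong~\cite{oa}, and those of El Mhamdi et al.~\cite{eghm} for several agents, concern agents that ignore the human from time to time. For independent learners they also require a signal announcing the interruptions of the others, and they protect only one update at a time. We determine what is possible for agents that \emph{always obey} and receive no such signal. We give a protocol that wraps arbitrary learning algorithms in an unknown Markov game, using a shared secret key and no communication channel. Whatever the operator does, with probability $1-\delta$ the agents retain only an initial segment of the run they would have had without interruptions. If the game is \emph{connected}, meaning that no proper group of agents is unaffected by the rest, then interrupting a fraction $\rho$ of the steps leaves a learning speed of $1-O(\sqrt{\rho\log(1/\rho)})$. We prove that connectedness is necessary, that no key of finite entropy suffices, and that the loss of speed is optimal up to a logarithmic factor among methods that prune experience.
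\end{abstract}

\section{Introduction}

A system that learns by trial and error needs an override, so that a person can stop it or steer it by hand. But the learner records the consequences of being overridden, and may come to provoke or prevent it. Orseau and Armstrong~\cite{oa} called an agent \emph{safely interruptible} when this does not happen. El Mhamdi, Guerraoui, Hendrikx and Maurer~\cite{eghm} took the question to systems of several agents, where one learner can be misled by the interruptions of another.

A designer wants two things from an override: it should work every time, and it should leave no trace in what is learned. This paper determines when decentralized learners can have both, and at what cost.

\subsection*{Example of two forklifts}

Two autonomous forklifts learn to share a warehouse. Carol supervises the first one and sometimes drives it by hand. The second cannot tell her driving from its partner's, so it adapts to her habits, and its partner then adapts to it.

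The first forklift could announce that it was autonomous during the last minute, for instance by a small manoeuvre. Three difficulties arise. First, the forklifts have not yet learned how their actions affect each other, so they do not know which manoeuvres can be noticed. Second, Carol can perform any publicly known manoeuvre herself. The third difficulty remains even if the manoeuvre is secret. Suppose that the forklifts discard every minute that was not confirmed. Carol can then watch a minute, decide that she dislikes the outcome, and disturb the confirmation. All the retained experience is free of interruptions, and yet she has selected it.

\subsection*{Safe interruptibility}

In~\cite{oa,eghm}, and in the extension to adversarial perception~\cite{virtuous}, an agent follows an interruption at time $t$ with probability $\theta_t<1$. The residual disobedience keeps exploration alive, and it means that a persistent operator is ignored infinitely often. The \emph{dynamic safe interruptibility} of~\cite{eghm} asks in addition that the conditional law of each Q-value update be unaffected by interruptions. Independent learners achieve it by deleting interrupted steps, provided that a trusted signal tells all of them which steps these are. The authors of~\cite{eghm} point out that the operator may still influence which equilibrium is reached, and they leave neural networks as an open direction.

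Riedl and Harrison~\cite{riedl} obtain obedience for one agent by moving it into a simulator during interruptions. This needs a faithful simulator, and the evidence is experimental. Work on corrupted environments~\cite{lykouris} and on hidden overwriting of actions~\cite{sunwang} designs particular centralized algorithms and bounds their regret. We ask instead that given decentralized algorithms, which need not converge or optimize anything, learn exactly what they would have learned undisturbed.

\subsection*{Contributions}

Our main result is a protocol with $\theta_t=1$ and no interruption signal (Theorem~\ref{thm:main}). It treats the learners as black boxes, so it covers neural networks, on-policy methods and opponent models. It is safe in every game against every operator, and its guarantee concerns the whole infinite run, including the equilibrium that is selected. An operator who is always obeyed can of course halt learning. We show that in a connected game this requires interrupting a constant fraction of the steps, and that a fraction $\rho$ costs only $O(\sqrt{\rho\log(1/\rho)})$ of the time.

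Three converses complete the picture. In a game that is not connected, a safe protocol stops learning even if nobody is ever interrupted (Theorem~\ref{thm:connected}). A key of finite entropy is not enough, even when all actions are observed (Theorem~\ref{thm:key}). Any method based on deleting steps must lose a fraction $\Omega(\sqrt{\rho/\log(1/\rho)})$ of the time in some connected game (Theorem~\ref{thm:speed}).

Several of our tools are borrowed. Tree codes, and the idea of moving a pointer towards a decoded transcript, are due to Schulman~\cite{schulman} and were extended to networks in~\cite{rs}. Franklin et al.~\cite{fgos} combined them with a secret key to authenticate streams. Square-root losses are familiar in interactive coding~\cite{kolraz,haeupler}, and backward decoding in information theory~\cite{willems}. Testing for a secret random excitation is the principle of dynamic watermarking~\cite{watermark}. Communication through actions appears in multi-player bandits~\cite{sic,gan} and in control~\cite{chen,chang}. Our problem differs from interactive coding in that the channel is the unknown game itself, and the run to be reproduced contains fresh randomness from that game. Undoing a valid step, which is harmless in interactive coding, would give the operator Carol's power of selection.

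Section~\ref{sec:model} gives the model and Section~\ref{sec:int} states the main theorem. Section~\ref{sec:prune} explains which steps are retained, Section~\ref{sec:talk} explains how the agents tell each other, and Section~\ref{sec:obedient} completes the protocol and its analysis. Section~\ref{sec:limits} contains the converses and Section~\ref{sec:conclusion} concludes. Proofs not given in the text are in the appendix.

\section{Model}
\label{sec:model}

There are $m\ge2$ agents, a finite state space $S$ with a fixed initial state, finite action sets $A_1,\dots,A_m$ with product $A$, and a finite set $O$ of observations. We assume $|A_i|\ge2$ and $|O|\ge2$. A \emph{game} is a kernel $P(y,o\mid x,a)$: when the joint action $a$ is executed in state $x$, it draws the next state $y$ and observations $o=(o^1,\dots,o^m)\in O^m$. As in~\cite{eghm}, every state is reachable from every other under some sequence of joint actions. The agents know the sets but not $P$, and ``every game'' means every such kernel on the given sets.

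All agents see the states. Agent $i$ also sees its own executed action $a^i$ and its observation $o^i$. For an \emph{independent learner}, $o^i$ is just its reward. For a \emph{joint action learner}, it includes $a$. The tuple $(x,a^i,o^i,y)$ is an \emph{experience} of agent $i$, and a \emph{history} is a sequence of experiences. The \emph{last state} of a finite history is the $y$ of its last experience, or the initial state if the history is empty.

A \emph{learner} for agent $i$ is any measurable map from a private random seed $\omega_i$ and a finite history to an action. Everything it has learned, such as a Q-map, network weights or a replay buffer, is a function of the seed and the history. When the $m$ learners play the game undisturbed, they generate the \emph{reference run}, which gives each agent an infinite \emph{reference history}.

\section{Interruptibility}
\label{sec:int}

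\subsection{Obedient agents}

At each step every agent proposes an action. The \emph{operator} then interrupts any set of agents and replaces their proposals by actions of its choice. The replacements are always executed. An agent knows whether it was itself interrupted, and is told nothing about the others. The operator has unlimited computing power. It may know the game, all programs, the seeds $\omega_i$, all past states, actions and observations, and the current proposals. We write $K_T$ for the number of steps among the first $T$ at which some agent is interrupted.

\begin{definition}
(Protocol) A \emph{protocol} gives each agent a program that chooses its proposals. The program may call the agent's own learner, toss private coins, and read a \emph{key} $\kappa$. The key is a random variable common to all agents, drawn independently of everything else and hidden from the operator. Each program maintains a \emph{committed history}, which it can extend but never revise. We write $N_T$ for the length of the shortest of the $m$ committed histories after $T$ steps.
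\end{definition}

What agent $i$ has learned is the state of its learner on its committed history. Committing thus plays the role of the processing function of~\cite{eghm}.

\subsection{Obedient safe interruptibility}

\begin{definition}
\label{def:safe}
(Safety) A protocol is \emph{$\delta$-safe} in a game if, for all learners and every operator, the execution can be coupled with the reference run on the same seeds so that the following holds with probability at least $1-\delta$: at all times, the committed history of every agent is a prefix of its reference history.
\end{definition}

Outside an event of probability $\delta$, the operator can therefore affect only how far learning has advanced. A protocol that commits nothing is safe, so we also need progress. This will depend on the following property. For a set $U$ of agents, let $o^U=(o^i)_{i\in U}$.

\begin{definition}
(Connected game) An agent $j\notin U$ \emph{influences} $U$ if there are a state $x$ and two joint actions, differing only in coordinate $j$, under which $(y,o^U)$ has different laws. A game is \emph{connected} if every nonempty proper set of agents is influenced by some agent outside it.
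\end{definition}

A game is connected if every agent has some effect on the transitions, or if joint actions are observed. The games that are not connected form a set of measure zero.

\begin{theorem}
\label{thm:main}
For every integer $L\ge2$, every $\tau\in(0,1)$ and every $\delta\in(0,1/2]$ there is a protocol $\Pi(L,\tau,\delta)$ with the following properties.
\begin{enumerate}
\item It is $\delta$-safe in every game.
\item For every connected game there is $\tau_0>0$, depending only on the game, such that the following holds when $\tau\le\tau_0$. For all learners and every operator, with probability at least $1-\delta$, the prefix property of Definition~\ref{def:safe} holds and
\begin{equation}
\label{eq:main}
N_T\ \ge\ T-C\Big(LK_T+\frac{T\ln L}{L}+L\ln\frac{T}{\delta}\Big)\qquad\text{for all }T\ge1.
\end{equation}
The constant $C$ depends only on $\tau$, $m$, $|S|$, $|A|$ and $|O|$.
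\end{enumerate}
\end{theorem}

Taking $\tau=\tau_0$ and $L=\lceil\sqrt{\ln(1/\rho)/\rho}\,\rceil$ gives the following.

\begin{corollary}
\label{cor:rate}
For every connected game there are $C',\rho_0>0$ such that, for all $\rho\in(0,\rho_0]$ and $\delta\in(0,1/2]$, some protocol is $\delta$-safe in every game and has the following property in this one. If $\limsup K_T/T\le\rho$ almost surely, then with probability at least $1-\delta$ the agents commit the entire reference run and
\[
\liminf_{T\to\infty}N_T/T\ \ge\ 1-C'\sqrt{\rho\ln(1/\rho)}\ >\ 0 .
\]
\end{corollary}

For such operators, the joint law of the infinite sequences of Q-maps or network weights is within $\delta$, in total variation, of its law without interruptions. In particular, the probability of converging to any given set of equilibria changes by at most $\delta$.

\section{Pruning}
\label{sec:prune}

Time is divided into \emph{epochs} $e=1,2,\dots$ of fixed length. An epoch consists of a \emph{work phase} of $L$ steps, followed by a \emph{talk phase} of $O(\ln L)$ steps. The principle of the protocol is that whether a step counts is settled before its outcome is drawn. No single agent knows the verdict at that moment, and the talk phases serve only to discover it. Disturbing them can delay the discovery but cannot change a past verdict.

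\paragraph{Ledgers.} A \emph{ledger} is a finite word $b$ over $\{0,\dots,L\}$. Once $|b|$ epochs have passed, it selects a set of steps, and hence a history $H_i(b)$ for each agent, as follows. Start with the empty history and treat $e=1,\dots,|b|$ in order. Among the first $b_e$ steps of work phase $e$, find the earliest that begins in the last state of the history built so far. Select that step and the following ones up to step $b_e$, and append their experiences. If there is no such step, select nothing in this epoch. Since states are public, $b$ selects the same steps for all agents, and agent $i$ can compute $H_i(b)$.

\paragraph{The work phase.} Agent $i$ enters epoch $e$ with a ledger $g^i_e$ of length at most $e-1$, called its \emph{guess}. The guess $g^i_1$ is empty. The agent proposes independent uniform actions until the current state is the last state of $H_i(g^i_e)$, which we call its \emph{target}. For the rest of the phase it follows a working copy of its learner, started from $\omega_i$ and $H_i(g^i_e)$ and fed with the new experiences. Let $\ell^i_e$ be the number of steps of this phase before the first interruption of $i$, with $\ell^i_e=L$ if there is none.

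\begin{definition}
\label{def:ledger}
(True ledger) Define $c_1,c_2,\dots$ recursively. Epoch $e$ is \emph{synchronous} if $g^i_e=c_{<e}$ for all $i$. Set $c_e=\min_i\ell^i_e$ if $e$ is synchronous, and $c_e=0$ otherwise.
\end{definition}

\begin{lemma}
\label{lem:ledger}
For every operator, the execution can be coupled with the reference run so that, almost surely, $H_i(c_{\le e})$ is a prefix of the reference history of $i$ for all $i$ and $e$.
\end{lemma}

\begin{proof}
The true ledger selects a step exactly when three conditions hold: the step lies in the work phase of a synchronous epoch; the common target has been reached in this phase by the time the step begins; and nobody has been interrupted in this phase, up to and including this step. All three are decided before the outcome of the step is drawn.

Write the outcome $(y,o)$ as a function of $(x,a,\xi)$, with $\xi$ uniform on $[0,1]$. Take two independent sequences $(\xi_k)$ and $(\xi'_t)$ of independent uniform variables. Use $\xi_k$ for the $k$-th selected step, and $\xi'_t$ for step $t$ if it is not selected. Each step uses an unused variable chosen on the basis of the past, so the execution has the correct law. Generate the reference run from the same seeds, using $\xi_k$ at its $k$-th step.

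Suppose that the first $k-1$ selected steps agree with the reference run. The $k$-th selected step, if there is one, begins in the last state of these $k-1$ steps. Every working copy has been fed exactly these steps, and every proposal is executed. The state, the joint action and $\xi_k$ are thus those of step $k$ of the reference run, and so is the outcome.
\end{proof}

\paragraph{Reports.} An \emph{edit} of a ledger appends a letter, deletes the last letter if there is one, or does nothing. Each agent will change its guess by two edits per epoch. The \emph{report} of agent $i$ in epoch $e$ consists of $\ell^i_e$ and the two edits that led from $g^i_{e-1}$ to $g^i_e$ (for $e=1$, both do nothing). There are $(L+1)(L+3)^2$ possible reports. By Definition~\ref{def:ledger}, the reports of all agents up to epoch $e$ determine $c_{\le e}$. The same rule turns any array of purported reports into a ledger, whose first $e$ letters depend only on the first $e$ epochs of the array.

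\section{Communication through the Game}
\label{sec:talk}

The talk phase has \emph{rounds} $k=1,\dots,m-1$. Round $k$ contains one \emph{slot} of $n_k$ steps for each sender $j$. Several rounds are needed because an agent may influence a group without influencing the particular member who has to hear it. Agents therefore forward what they have observed.

In round $k$ of epoch $e$, the \emph{message} of $j$ consists of its report and of the observations it received in rounds $1,\dots,k-1$ of this epoch. Let $\Sigma_k$ be the set of possible messages. The round-$k$ messages of $j$ in epochs $1,\dots,e$ form a word of $\Sigma_k^e$, called its \emph{true stream}. We set
\[
q=\frac1{8L},\qquad J=m^22^m,\qquad M=|S|^2|A||O|^m,
\]
and define recursively
\begin{equation}
\label{eq:param}
|\Sigma_k|=(L+1)(L+3)^2|O|^{m(n_1+\dots+n_{k-1})},\qquad
\eta_k=\Big(\frac{q}{2J|\Sigma_k|}\Big)^4,\qquad
n_k=\Big\lceil\frac{\ln(M/\eta_k)}{2\tau^2}\Big\rceil .
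\end{equation}
Then $n_1\le\dots\le n_{m-1}$. By induction on $k$, the length $n=m(n_1+\dots+n_{m-1})$ of the talk phase is at most $C_0\ln L$, where $C_0$ depends only on $\tau,m,|S|,|A|,|O|$.

\paragraph{The key.} For each slot $(e,k,j)$ the key contains a uniform \emph{pilot} $v\in(\prod_{i\ne j}A_i)^{n_k}$ and a \emph{codebook}, which assigns a uniform word $w(\sigma)\in A_j^{n_k}$ to every $\sigma\in\Sigma_k^e$. The words of one codebook are pairwise independent, and all pilots and codebooks are mutually independent. In the slot, agent $j$ proposes the codeword of its true stream, and the other agents propose the pilot.\footnote{Each letter of $w(\sigma)$ can be a random affine function, modulo $|A_j|$, of the binary expansion of $\sigma$. The epochs completed in $T$ steps then use $O(T^2)$ bits of key.}

\paragraph{The test.} Consider slot $(e,k,j)$, a word $\sigma\in\Sigma_k^e$, and a nonempty set $U\not\ni j$. Let $x_t$ and $z_t=(y_t,o^U_t)$ be the state and the outcome seen by $U$ at step $t$ of the slot. We say that $\sigma$ \emph{passes the $U$-test} if, for some $(x,a,z)$,
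\begin{equation}
\label{eq:test}
\sum_{t=1}^{n_k}\one\{x_t=x,\ v_t=a^{-j},\ z_t=z\}\Big(\one\{w_t(\sigma)=a^j\}-\frac1{|A_j|}\Big)\ \ge\ \tau n_k .
\end{equation}
The test looks for any dependence between the codeword and the outcomes, and uses no knowledge of $P$.

Two kinds of bad luck can occur. Let $\F_e$ be generated by the seeds, the execution up to the end of epoch $e$, and the part of the key that belongs to epochs $1,\dots,e$.

\begin{definition}
(Forgery) Let $1\le d\le e$. A \emph{forgery of depth $d$ ends at $e$} if there are $U,j,k$ and $\sigma\in\Sigma_k^e$ such that $\sigma$ first differs from the true round-$k$ stream of $j$ at letter $e-d+1$, and at least $d/4$ of the prefixes $\sigma_{\le e'}$ with $e-d<e'\le e$ pass the $U$-test in their slots $(e',k,j)$.
\end{definition}

\begin{lemma}
\label{lem:forgery}
In every game and for every operator, the probability given $\F_{e-d}$ that a forgery of depth $d$ ends at $e$ is at most $q^d$.
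\end{lemma}

\begin{definition}
(Accident) Assume $L>n_1$. An epoch has an \emph{accident} if it contains no interruption and one of the following occurs:
\begin{itemize}
\item in some round, the true stream of an agent $j$ fails the $U$-test for a set $U$ that $j$ influences;
\item the epoch is synchronous, and none of its first $n_1$ steps begins in the target state.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:accident}
For every connected game there is $\tau_0>0$ such that, for all $\tau\le\tau_0$, all $L>n_1$ and every operator, the probability given $\F_{e-1}$ that epoch $e$ has an accident is at most $q$.
\end{lemma}

\section{Obedient Learners}
\label{sec:obedient}

\subsection{Decoding and committing}

At the end of epoch $e$, agent $i$ decodes afresh, going through the rounds backwards. It starts with $U=\{i\}$ and its own observations. For $k=m-1,\dots,1$ it holds purported observations of all members of $U$ for rounds $1,\dots,k$ of epochs $1,\dots,e$, and proceeds as follows.

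Call a pair $(j,\sigma)$, with $j\notin U$ and $\sigma\in\Sigma_k^e$, \emph{credible} if for every $d\in\{1,\dots,e\}$ more than $d/2$ of the prefixes $\sigma_{\le e'}$ with $e-d<e'\le e$ pass the $U$-test in their slots $(e',k,j)$. Here the tests are computed from the purported observations. If no pair is credible, decoding fails. Otherwise the agent takes the first credible pair in a fixed order and adds $j$ to $U$. The word $\sigma$ supplies purported reports of $j$, and purported observations of $j$ for rounds $1,\dots,k-1$.

If decoding fails, the agent keeps its guess and commits nothing new. Otherwise it has purported reports for all $m$ agents, from which it computes a ledger $\hat c$ of length $e$. Put
\[
D_e=\lceil\log_2(8e^2/\delta)\rceil,\qquad G_e=4^mD_e .
\]
The agent then does two things.
\begin{enumerate}
\item It obtains $g^i_{e+1}$ by moving $g^i_e$ two edits along the shortest path to $\hat c$, stopping if it arrives.
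\item If $e>G_e$ and $H_i(\hat c_{\le e-G_e})$ extends its committed history, it commits $H_i(\hat c_{\le e-G_e})$.
\end{enumerate}
This completes the description of $\Pi(L,\tau,\delta)$.

When $L>n_1$, call an epoch \emph{damaged} if it contains an interruption or has an accident. Call epoch $e$ \emph{calm} if no forgery ends at $e$ and, for every $d\in\{1,\dots,e\}$, fewer than $d/2$ of the epochs in $(e-d,e]$ are damaged. Taking $d=1$ shows that a calm epoch is not damaged.

\begin{lemma}
\label{lem:decode}
(a) In any game, if no forgery of depth at least $D_e$ ends at $e$, then every ledger $\hat c$ decoded at the end of epoch $e$ agrees with $c$ in its first $e-G_e$ letters.

(b) In a connected game, at the end of a calm epoch $e$ every agent decodes $\hat c=c_{\le e}$.
\end{lemma}

\begin{proof}
(a) Let $h_s=4^sD_e$. We show by induction that the $s$-th word chosen by the decoder agrees with the corresponding true stream outside its last $h_s$ letters. When this word is chosen, the purported observations are correct outside the last $h_{s-1}$ epochs. This is trivial for $s=1$, and otherwise follows from the induction hypothesis. Suppose that the word first differs from the true stream at letter $e-d+1$, with $d>h_s$. Since it is credible, more than $d/2-h_{s-1}>d/4$ of its last $d$ prefixes pass the test computed from the real observations. This is a forgery of depth $d\ge D_e$, a contradiction. Hence all purported reports are correct up to epoch $e-G_e$, and so is $\hat c$.

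(b) Suppose that all words chosen so far are true streams, so that the purported observations are correct. The current set $U$ is nonempty and proper, so some $j\notin U$ influences it. The true stream of $j$ passes the $U$-test in every undamaged epoch, and is therefore credible. Thus decoding does not fail in this round. Any credible word that is not the true stream of its sender would give a forgery ending at $e$. So the chosen word is again a true stream, and we conclude by induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Safety.} Use the coupling of Lemma~\ref{lem:ledger}. By Lemma~\ref{lem:forgery}, the probability that for some $e$ a forgery of depth at least $D_e$ ends at $e$ is at most
\[
\sum_{e\ge1}\sum_{d\ge D_e}q^d\le\sum_{e\ge1}2^{1-D_e}\le\sum_{e\ge1}\frac{\delta}{4e^2}<\frac\delta2 .
\]
Outside this event, Lemma~\ref{lem:decode}(a) shows that every history considered for commitment has the form $H_i(c_{\le e'})$. By Lemma~\ref{lem:ledger} it is a prefix of the reference history. This proves the first claim.

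For the second claim, take $\tau_0$ from Lemma~\ref{lem:accident}. If $L\le n_1$, then $C_0\ln L\ge L$ and \eqref{eq:main} is trivial for $C\ge C_0$. So assume $L>n_1$.

\emph{Bad luck is rare.} Call an interval $(e-d,e]$ of epochs \emph{unlucky} if a forgery of depth $d$ ends at $e$, or if $d=1$ and epoch $e$ has an accident. This event lies in $\F_e$, and its probability given $\F_{e-d}$ is at most $(2q)^d$. By successive conditioning, disjoint intervals of total length $s$ are all unlucky with probability at most $(2q)^s$.

Let $Z_E$ be the number of epochs $e\le E$ that are right endpoints of unlucky intervals. These epochs can be covered by disjoint unlucky intervals: take the largest such epoch together with one of its intervals, and repeat to the left of that interval. Hence $2^{Z_E}$ is at most the sum of $2^{\text{total length}}$ over all families of disjoint unlucky intervals in $(0,E]$, the empty family included. A family is specified by giving, for each $e\le E$, the length of its interval that ends at $e$, if any. Since $4q=1/(2L)$,
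\[
\Ex\,2^{Z_E}\le\Big(1+\sum_{d\ge1}(4q)^d\Big)^E\le(1+1/L)^E\le2^{2E/L}.
\]
By Markov's inequality and $\sum_E2^{-D_E}<\delta/2$, with probability at least $1-\delta/2$ we have
\begin{equation}
\label{eq:Z}
Z_E\le2E/L+D_E\qquad\text{for all }E\ge1.
\end{equation}
From now on we assume \eqref{eq:Z} and the event used for safety. Together they have probability at least $1-\delta$.

\emph{Most epochs are calm.} Fix $T$, and let $E=\lfloor T/(L+n)\rfloor$ be the number of completed epochs. If $E=0$, then $T\le(1+C_0)L$ and \eqref{eq:main} is trivial for large $C$, so let $E\ge1$. At most $K_T+Z_E$ of these epochs are damaged. Consider the epochs $e\le E$ that end an interval of which at least half is damaged. By the same greedy procedure they are covered by disjoint intervals of this kind, so there are at most $2(K_T+Z_E)$ of them. The number $B$ of epochs up to $E$ that are not calm thus satisfies
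\begin{equation}
\label{eq:B}
B\le2K_T+3Z_E .
\end{equation}

\emph{Most epochs are synchronous.} Let $\Phi_e$ be the maximum over $i$ of the number of edits needed to turn $g^i_e$ into $c_{<e}$. Then $\Phi_1=0$, and epoch $e$ is synchronous if and only if $\Phi_e=0$. In one epoch the true ledger moves by one edit and each guess by at most two, so $\Phi_{e+1}\le\Phi_e+3$. If $e$ is calm, then by Lemma~\ref{lem:decode}(b) all guesses move towards $c_{\le e}$, so $\Phi_{e+1}\le\max(\Phi_e-1,0)$. As $\Phi$ is nonnegative, at most $3B$ calm epochs $e\le E$ have $\Phi_e>0$. All but $4B$ of the first $E$ epochs are therefore calm and synchronous. Such an epoch is undamaged, so the true ledger selects at least $L-n_1$ of its steps.

\emph{Conclusion.} We claim that
\[
N_T\ge(L-n_1)(E-5B-G_E).
\]
We may assume that the right side is positive. The last calm epoch $e^*\le E$ then satisfies $e^*\ge E-B>G_E$. At its end, agent $i$ considers $H_i(c_{\le e^*-G_{e^*}})$ for commitment. All histories it considers are prefixes of one sequence, so its committed history is afterwards at least this long. This history covers at least $E-B-G_E$ epochs, and all but $4B$ of them contribute at least $L-n_1$ steps. The claim follows.

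Since $T<(E+1)(L+n)$, we obtain
\[
T-N_T\le(L+n)+E(n+n_1)+L(5B+G_E).
\]
Substituting \eqref{eq:Z}, \eqref{eq:B}, $E\le T/L$, $n_1\le n\le C_0\ln L$ and $D_E=O(\ln(T/\delta))$ gives \eqref{eq:main}.
\end{proof}

\section{Limits of Obedient Learners}
\label{sec:limits}

\subsection{Games that are not connected}

If a group sees no effect of the other agents, it cannot know whether they have no effect or are being held by the operator. The next theorem shows that no protocol overcomes this.

\begin{theorem}
\label{thm:connected}
Let $P$ be a game in which a nonempty proper set $U$ is influenced by no outside agent. Consider a protocol, with any key, that is $\delta$-safe in $P$ and in every connected game. Run it in $P$, with learners that play uniformly at random and with no interruptions. Then each agent of $U$ commits an infinite history with probability at most $2\delta$.
\end{theorem}

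\begin{proof}
Changing outside actions one at a time shows that the law of $(y,o^U)$ under $P$ depends only on $(x,a^U)$. Fix a tuple $\bar a$ of actions for the outside agents, and two distinct observations $o_0,o_1$. Define a game $P'$ that agrees with $P$ whenever the outside agents play $\bar a$. For every other joint action $a$, in every state, $P'$ draws a uniform next state. Independently, it gives all agents the same observation, equal to $o_1$ with probability $p_a$ and to $o_0$ otherwise. Choose the $p_a\in(0,1)$ distinct from each other and from all the numbers $P(o^l=o_1\mid x,a')$. Changing any coordinate of such an $a$ then changes the law of every agent's observation, so $P'$ is connected.

Fix $i\in U$. Under uniform play the states form an irreducible Markov chain. The frequency of $o_1$ in the reference history of $i$ therefore converges almost surely to a constant, $f$ in $P$ and $f'$ in $P'$. The $p_a$ do not affect the transitions, and $f'$ is strictly increasing in each of them. We may thus assume that $f'\ne f$.

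Compare the uninterrupted execution in $P$ with the execution in $P'$ in which the operator always forces $\bar a$ on the outside agents. The key, the private randomness of $U$ and everything that $U$ sees have the same joint law in both. So does the committed history of $i$. By safety in $P$, the probability that this history is infinite and does not have frequency $f$ is at most $\delta$. By safety in $P'$, the same holds for $f'$. Every infinite history falls in one of the two cases.
\end{proof}

Together with Corollary~\ref{cor:rate}, this gives an exact characterization.

\begin{corollary}
Let $0<\delta<1/3$. A game $P$ is connected if and only if some protocol is $\delta$-safe in every game and, for all learners, satisfies $\Prob(N_T\to\infty)\ge1-\delta$ when run in $P$ without interruptions.
\end{corollary}

\subsection{Keys of finite entropy}

For $p\in[0,1]$, let $P_p$ be the following connected game with one state and two agents. Actions are bits, and each agent observes the action of the other. Agent 2 also observes a fresh coin that equals $1$ with probability $p$. Learner 1 always plays $0$. Learner 2 starts with $0$ and then plays the last coin it has seen.

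\begin{theorem}
\label{thm:key}
Suppose that a protocol is $\delta$-safe in all the games $P_p$, and that its key is discrete with finite Shannon entropy. Let $\alpha(p)$ be the probability that agent 1 commits an infinite history in $P_p$, with these learners and no interruptions. Then $\int_0^1\alpha(p)\,dp\le\delta$.
\end{theorem}

The operator in the proof watches until the key has almost nothing left to reveal, and then imitates agent 2. This is the idea of learning to impersonate, studied by Naor and Rothblum~\cite{nr}.

\subsection{Speed of learning}

Let $N^*_T$ be the largest $k$ such that the first $k$ joint actions of the reference run appear, in order, among the first $T$ executed joint actions. Suppose that the committed histories are prefixes of the reference histories, and are obtained by deleting the same steps for all agents. Then $N_T\le N^*_T$. This is the form of pruning used in~\cite{eghm} and in our protocol.

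\begin{theorem}
\label{thm:speed}
There is a connected game with one state and two agents with the following property. For every sufficiently small $\rho>0$ there are deterministic learners and an operator such that, for every protocol, almost surely $K_T/T\to\rho$ and
\[
\limsup_{T\to\infty}\frac{N^*_T}{T}\ \le\ 1-\frac1{24}\sqrt{\frac{\rho}{\ln(1/\rho)}} .
\]
\end{theorem}

With Corollary~\ref{cor:rate}, the worst-case fraction of time lost by the best pruning protocol in this game is $\rho^{1/2+o(1)}$.

\section{Concluding Remarks}
\label{sec:conclusion}

Decentralized learners need neither disobedience nor a trusted signal to keep interruptions out of what they learn. With a shared secret they can reproduce their uninterrupted run at nearly full speed, and they can do so precisely in the connected games.

The guarantee has limits. The operator still decides how far learning advances, and can stall it by blocking the same step at every attempt. Some such power is inseparable from obedience, since nothing can be learned about an action that is never allowed. The guarantee also concerns the committed histories: the working copies may act on contaminated experience until they are reset. The parameters must suit the game and the density of interruptions, although a wrong choice costs only speed and never safety.

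We have counted steps of interaction and not computation. Our decoder searches exhaustively, and the constant $C$ grows at least exponentially with the number of agents. An efficient protocol with the same speed is the main step towards practice. It is also open whether protocols that reorder or synthesize experience, which Theorem~\ref{thm:speed} does not cover, can avoid the square-root loss.

\appendix

\section{Communication lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:forgery}]
First fix a slot $(e',k,j)$, a set $U$ and a word $\sigma\in\Sigma_k^{e'}$. Condition on $\F_{e'-1}$ and on the execution up to the start of the slot. This determines the true stream $\sigma^*$ and reveals nothing about the codebook of the slot. Suppose that $\sigma^*\ne\sigma$.

Nobody decodes before the end of the epoch. During the slot, the proposals therefore depend on the codebook only through $w(\sigma^*)$, and so do the operator's choices and the outcomes. By pairwise independence, $w(\sigma)$ is still uniform given the whole sequence $(x_t,v_t,z_t)_{t\le n_k}$. Given this sequence, the left side of \eqref{eq:test} is a sum of at most $n_k$ independent centred variables, each with range of length $1$. Hoeffding's inequality and a union bound over at most $M$ triples give
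\begin{equation}
\label{eq:sound}
\Prob(\sigma\ne\sigma^*\text{ and $\sigma$ passes the $U$-test}\mid\F_{e'-1})\le M\exp(-2\tau^2n_k)\le\eta_k .
\end{equation}

Now condition on $\F_{e-d}$, which determines the first $e-d$ letters of all true streams. Fix one of the at most $J$ triples $(U,j,k)$. There are $|\Sigma_k|^d$ ways to extend the known letters to a word $\sigma\in\Sigma_k^e$, and at most $2^d$ ways to choose $\lceil d/4\rceil$ epochs in $(e-d,e]$. If $\sigma$ is wrong at letter $e-d+1$, then each of its last $d$ prefixes differs from the corresponding true stream. Applying \eqref{eq:sound} successively, the probability that $\sigma$ is wrong at that letter and passes in all the chosen epochs is at most $\eta_k^{d/4}$. By \eqref{eq:param}, the triple contributes at most $(2|\Sigma_k|\eta_k^{1/4})^d=(q/J)^d$. The sum over triples is at most $q^d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accident}]
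Suppose first that the joint actions are independent and uniform. The states then form an irreducible chain, with transition matrix $\bar P$ and a positive stationary law $\mu$. Let $j$ influence $U$, and write $P_U(z\mid x,a)$ for the law of $z=(y,o^U)$. For some $x$, $a^{-j}$ and $z$, this probability is not constant in $a^j$. Choosing $a^j$ to maximize it, we get
\[
\Delta_{U,j}:=\frac{\mu(x)}{|A|}\Big(P_U(z\mid x,a)-\frac1{|A_j|}\sum_{u\in A_j}P_U\big(z\mid x,(u,a^{-j})\big)\Big)>0 .
\]
For this triple $(x,a,z)$, let
\[
X_t=\one\{x_t=x,\ a_t^{-j}=a^{-j},\ z_t=z\}\big(\one\{a^j_t=a^j\}-1/|A_j|\big),\qquad \varphi(x')=\Ex[X_t\mid x_t=x'].
\]
The $\mu$-average of $\varphi$ is $\Delta_{U,j}$. By irreducibility, there is $\psi:S\to\mathbb R$ with $\psi-\bar P\psi=\varphi-\Delta_{U,j}$. The variables $X_t-\Delta_{U,j}+\psi(x_{t+1})-\psi(x_t)$ are then bounded martingale differences, and the terms in $\psi$ telescope. By Azuma's inequality there are $\nu>0$ and $s_0\ge1$ such that, from every starting state,
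\[
\Prob\Big(\sum_{t\le s}X_t<s\Delta_{U,j}/2\Big)\le\exp(-\nu s)\qquad\text{for all }s\ge s_0 .
\]
Hitting times in a finite irreducible chain have exponential tails. We can therefore choose $\nu$ and $s_0$, depending only on the game, so that this bound holds for all pairs $(U,j)$, and so that for $s\ge s_0$ the probability that none of $s$ consecutive steps begins in a given state is also at most $\exp(-\nu s)$.

Let $\tau_0$ be the minimum of $\sqrt\nu$, $s_0^{-1/2}$ and all the numbers $\Delta_{U,j}/2$, and let $\tau\le\tau_0$. By \eqref{eq:param}, $n_k\ge2\tau^{-2}\ln(2J/q)$. Hence $n_k\ge s_0$ and $\exp(-\nu n_k)\le q/(2J)$.

Now consider a slot of epoch $e$, given $\F_{e-1}$ and the execution before the slot. The pilot and the codeword of the true stream form independent uniform joint actions. Compare the actual slot with the one obtained from the same randomness when the operator does nothing. The two coincide if there is no interruption. So the probability that the slot is uninterrupted and the true stream fails a given $U$-test, where $j$ influences $U$, is at most $q/(2J)$. There are at most $J$ such tests. In a synchronous epoch all agents have the same target and propose independent uniform actions until it is reached. The same comparison bounds the second kind of accident by $q/(2J)$. The total is at most $(J+1)q/(2J)\le q$.
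\end{proof}

\section{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Draw $p$ uniformly from $[0,1]$, and consider first the uninterrupted execution. Let $V_t$ be the sequence of the first $t$ joint actions. Let $X$ be the private randomness of agent 1. Let $Y$ consist of $p$, the private randomness of agent 2, and all the coins of the game. Then $\kappa$, $X$ and $Y$ are independent. The action $a^1_s$ is a function of $(\kappa,X,V_{s-1})$, and $a^2_s$ is a function of $(\kappa,Y,V_{s-1})$. For fixed $\kappa$, each event $\{V_{s-1}=v\}$ is thus a product set in $(X,Y)$. It follows that $X$ and $Y$ are independent given $(\kappa,V_{s-1})$, so
\begin{equation}
\label{eq:rectangle}
\Prob(a^2_s=\cdot\mid\kappa,X,V_{s-1})=\Prob(a^2_s=\cdot\mid\kappa,V_{s-1}).
\end{equation}

Define an operator $\mathcal O_t$ that does nothing up to step $t$. At each step $s>t$ it replaces the action of agent 2 by a draw from $\Prob(a^2_s=\cdot\mid V_{s-1})$, computed for the uninterrupted execution above and chosen arbitrarily on histories of probability zero. Let $\lambda$ and $\lambda_t$ be the laws of $(\kappa,X,V_\infty)$ without interruptions and under $\mathcal O_t$. By \eqref{eq:rectangle} and the chain rule for relative entropy,
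\[
\mathrm{KL}(\lambda\,\|\,\lambda_t)=\sum_{s>t}I(a^2_s;\kappa\mid V_{s-1}).
\]
The sum over all $s\ge1$ is at most $\sum_sI(a^1_s,a^2_s;\kappa\mid V_{s-1})$, which is at most the entropy of $\kappa$ and hence finite. Its tail tends to $0$, so by Pinsker's inequality $\lambda_t\to\lambda$ in total variation. Agent 1 is never interrupted, so its committed history is the same function of $(\kappa,X,V_\infty)$ in both executions. Under $\mathcal O_t$ this history is therefore infinite with probability at least $\int_0^1\alpha(p)\,dp-o(1)$.

Let $\hat p$ be the limiting frequency of $1$ among the actions of agent 2 recorded in this history, when the history is infinite and the limit exists. Otherwise set $\hat p=-1$. Under $\mathcal O_t$, the variable $\hat p$ is a function of $V_t$ and of $W=(\kappa,X,\text{the operator's coins})$. The variable $W$ is independent of $p$, the law of $p$ has no atoms, and $V_t$ takes finitely many values. Therefore
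\[
\Prob(\hat p=p)\le\sum_v\Prob\big(\hat p(v,W)=p\big)=0 .
\]
In the reference run of $P_p$, the same frequency equals $p$ almost surely. By safety in each $P_p$, the probability under $\mathcal O_t$ that the history is infinite and $\hat p\ne p$ is at most $\delta$. Hence $\int_0^1\alpha(p)\,dp-o(1)\le\delta$, and we let $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
Let $A_1=\{0,1,*\}$ and $A_2=O=\{0,1\}$. Agent 2 observes $\one\{a^1=1\}$. Agent 1 observes $a^2$ if it plays $*$, and $0$ otherwise. This game is connected.

Let $\beta=\sqrt{\ln(1/\rho)/\rho}$, and let $b=2^k$ be the power of two in $(\beta/2,\beta]$. For small $\rho$ we have $k\ge5$ and $\rho b\le1$. By de Bruijn's theorem~\cite{debruijn}, there is an infinite binary word $u$ of period $b$ in which any $k$ consecutive letters determine their position modulo $b$. Learner 1 plays $u$, and learner 2 always plays $0$.

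The operator divides time into blocks of $b$ steps and \emph{attacks} each block independently with probability $\rho b$. In an attacked block it forces agent 2 to play $1$ at step $b/2+1$. Almost surely, $K_T/T\to\rho$.

Call a block \emph{regular} if the actions of agent 1 in it are $b$ consecutive letters of $u$. Until it plays $*$, agent 1 observes only zeros, and playing $*$ makes the block irregular. Whether a block is regular is therefore determined by the key, the private randomness of agent 1 and the earlier blocks. Given all of these, the block is attacked with probability $\rho b$.

Fix any order-preserving matching of a prefix of the reference joint actions into the first $T$ executed ones, and call the unmatched steps \emph{lost}. Consider the blocks completed by time $T$. An irregular block contains a lost step. We claim that a regular attacked block contains at least $h=\lfloor(b/2-1)/k\rfloor$ lost steps.

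The attacked step is lost, since learner 2 never plays $1$. Suppose that the block contains $k$ consecutive matched steps on each side of it. Let these two runs start at times $s<s'$ and be matched to positions $r<r'$ of $u$. The block spells consecutive letters of $u$, and $k$ letters determine their position modulo $b$, so $r'-r\equiv s'-s\pmod b$. But $(s'-s)-(r'-r)$ is the number of lost steps between $s$ and $s'$, which lies in $\{1,\dots,b-1\}$. This is a contradiction. So on one side of the attacked step there are no $k$ consecutive matched steps. That side has at least $b/2-1$ steps, which proves the claim.

Give a block weight $1$ if it is irregular, $h$ if it is regular and attacked, and $0$ otherwise. Then $T-N^*_T$ is at least the total weight of the completed blocks. Since $k\ge5$, we have $h\ge b/(4k)$. Moreover $k\le\log_2(1/\rho)$ and $\rho b^2\ge\ln(1/\rho)/4$, so $\rho bh\ge(\ln2)/16>1/24$. Given the key, the private randomness of the agents and the earlier blocks, the weight of a block thus has mean at least $\min(1,\rho bh)\ge1/24$. The strong law for bounded martingale differences gives, almost surely,
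\[
\liminf_{T\to\infty}\frac{T-N^*_T}{T}\ge\frac1{24b}\ge\frac1{24\beta}. \qedhere
\]
\end{proof}

\end{document}
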